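\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,algorithm,algorithmic,float,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\DGap}{DGap}
\DeclareMathOperator{\Mirr}{Mirr}
\DeclareMathOperator{\Av}{Av}

\title[A Square-Root Threshold for VIs with Functional Constraints]
{A Square-Root Threshold for $\delta$-Monotone Variational Inequalities with Functional Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the problem of finding an $\eps$-solution of a variational inequality with a bounded $\delta$-monotone operator that also satisfies a convex functional constraint, given that some feasible point has gap at most $\delta$. Without the constraint, mirror descent reaches gap $\eps+\delta$ in $O(\eps^{-2})$ steps. We show that a single linear constraint creates a phase transition at $\eps\asymp\sqrt\delta$. For $\delta\le c\eps^2$, the dimension-free complexity is $\Theta(\eps^{-4})$ operator calls and $\Theta(\eps^{-2})$ constraint calls, and one switching mirror descent method with weighted outputs attains both bounds. For $C\eps^2\le\delta\le c\eps$, the complexity in every dimension $d\ge3$ is $(\delta/\eps^2)^{\Theta(d)}$, up to logarithmic factors. The same transition governs the estimation of the gap function of a monotone operator at a given point. The lower bounds hold for all randomized methods. Neither effect occurs for convex--concave saddle point problems, so bounded monotone operators are polynomially harder than saddle point operators in the first regime, and can be exponentially harder in the second.
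\end{abstract}

\maketitle

\section{Introduction}

Monotone variational inequalities (VIs) give a common description of convex minimization, convex--concave saddle point problems and many equilibrium models \cite{FP}. The usual measure of accuracy on a convex compact set $Q$ is the gap function $\Gap(x)=\max_{u\in Q}\ip{F(u)}{x-u}$ \cite{Nem04,Nes07}.

When the operator is only assumed to be bounded, the classical methods treat minimization problems, saddle point problems and monotone VIs alike. Mirror descent needs $O(\eps^{-2})$ steps for each of them \cite{NY}, and cutting plane methods need a number of steps polynomial in the dimension and in $\log(1/\eps)$ \cite{NOR}. These methods also tolerate a defect $\delta$ in the monotonicity inequality, which merely adds $\delta$ to the gap.

A functional constraint $g(x)\le0$ can be imposed in two ways. In \cite{ZHM,YJSY} the VI itself is posed on the feasible set. Alkousa, Alashqar, Stonyakin, Nabhani and Ablaev \cite{source} (see also \cite{followup}) ask for more: a point with $g(x)\le\eps$ whose gap over the \emph{whole} set $Q$ is small. In their formulation the constraint selects among the solutions of the VI. They analyze mirror descent with switching between productive and non-productive steps and with a weighting scheme for the output. Their estimate contains the usual term of order $N^{-1/2}$, and a second term proportional to the fraction of non-productive steps. This fraction is not controlled, so the complexity of the problem remains open there.

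Closely related is the minimization of a convex function over the solution set of a VI. For bounded monotone operators, Kaushik and Yousefian \cite{KY} obtained the complexity $O(\eps^{-4})$ by iterative regularization, and Khalafi and Boob \cite{KB} obtained the same order for non-smooth stochastic bilevel VIs. If the VI is a minimization problem, $\widetilde O(\eps^{-2})$ steps suffice \cite{ZCXZ}. For bounded monotone operators we know of no published lower bound beyond the classical $\Omega(\eps^{-2})$.

In this paper we determine the complexity of the problem of \cite{source}, assuming that some feasible point has gap at most $\delta$. In the Euclidean setting, with the diameter, the bound on $F$ and the Lipschitz constant of $g$ equal to one, the results read as follows.
\begin{enumerate}
\item If $\delta\le c\eps^2$, then $\Theta(\eps^{-4})$ operator calls and $\Theta(\eps^{-2})$ constraint calls are necessary and sufficient in high dimension. The bound on operator calls holds even if $\delta=0$ and $g$ is a known linear function. In particular, the rate of \cite{KY} is optimal, and no method has the rate $N^{-1/2}$.
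\item If $C\eps^2\le\delta\le c\eps$, the number of operator calls needed in dimension $d\ge3$ lies between $(c\delta/\eps^2)^{(d-2)/2}$ and $(C\delta/\eps^2)^d\log^2(1/\eps)$. So the accuracy attainable at a cost polynomial in $d$ is of order $\sqrt\delta$.
\item The same two bounds hold for deciding whether a given point has gap at most $\delta$ or more than $\eps$, for an exactly monotone operator. Thus a point with small gap is easy to find, but exponentially hard to recognize.
\item For convex--concave saddle point problems, $O(\eps^{-2})$ calls to the same oracles suffice whenever $\delta\log(e/\delta)\le c\eps$.
\end{enumerate}

The lower bounds on operator calls all come from one construction. We form the ``maximum'' of three convex functions by a non-transitive rule, as in rock--paper--scissors. The resulting operator is monotone. It coincides with a gradient field at every point that a method is likely to visit, yet its gap function is much larger than that of the gradient field.

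Several of our tools are known. The switching scheme is due to Polyak \cite{Polyak}. The inner loop of Algorithm \ref{alg:md}, with its weights, is the sliding procedure of Lan \cite{Lan}. Lemma \ref{lem:hard} is a smoothed form of the hard functions of \cite{NY,Nem94}. Choosing a convex combination of vectors by solving a finite game is the device behind Minty's extension theorem \cite{Minty}. Sect.~\ref{sec:saddle} uses the Nikaid\^o--Isoda function \cite{NI}; see \cite{JN} for its relation to monotone operators.

The paper is organized as follows. Sect.~\ref{sec:fund} states the problem and collects standard facts. Sect.~\ref{sec:md} presents the mirror descent method, for an arbitrary norm and separate tolerances. Sect.~\ref{sec:cut} presents a cutting plane method that works on both sides of the threshold. Sect.~\ref{sec:lower} proves the lower bounds and combines the results in Corollary \ref{cor:main}. Sect.~\ref{sec:saddle} treats saddle point problems, and Sect.~\ref{sec:concl} concludes.

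\section{Fundamentals}\label{sec:fund}

Let $\mathbf E$ be a $d$-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$, and let $Q\subset\mathbf E$ be convex and compact, with diameter $D>0$. We fix a continuously differentiable $\sigma$-strongly convex function $\psi$ on $Q$, with Bregman divergence
\[
V(x,y)=\psi(x)-\psi(y)-\ip{\nabla\psi(y)}{x-y}\ge\tfrac\sigma2\|x-y\|^2 .
\]
We also fix $x^1\in Q$ and $R\ge\max_{x\in Q}V(x,x^1)$, and put $\Omega=R/(\sigma D^2)$. Always $\Omega\ge1/8$, and for a Euclidean norm we can take $\Omega=1/2$. We shall use the three points identity
\begin{equation}\label{three}
\ip{\nabla\psi(y)-\nabla\psi(x)}{v-y}=V(v,x)-V(v,y)-V(y,x).
\end{equation}
For the mirror step $x^+=\Mirr(x,h):=\arg\min_{y\in Q}\{\ip hy+V(y,x)\}$, it yields the standard inequality
\begin{equation}\label{mirr}
\ip h{x-v}\le V(v,x)-V(v,x^+)+\frac{\|h\|_*^2}{2\sigma},\qquad\forall v\in Q .
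\end{equation}

The operator $F:Q\to\mathbf E^*$ is continuous, satisfies $\|F(x)\|_*\le L_F$, and is \emph{$\delta$-monotone} for some $\delta\ge0$:
\[
\ip{F(x)-F(y)}{x-y}\ge-\delta,\qquad\forall x,y\in Q .
\]
The function $\Gap(x)=\max_{u\in Q}\ip{F(u)}{x-u}$ is non-negative, convex and $L_F$-Lipschitz. The constraint $g:Q\to\mathbb R$ is convex and has subgradients with $\|\nabla g(x)\|_*\le M_g$. Several constraints are handled by taking their maximum. We assume that
\begin{equation}\label{promise}
\text{there is }x^*\in Q\text{ with }\quad g(x^*)\le0,\quad\Gap(x^*)\le\delta .
\end{equation}

\begin{example}[Selection of a solution]\label{ex:select}
For $\delta=0$, condition \eqref{promise} says that the VI has a feasible solution. This is the setting of \cite{source}. It holds, in particular, for $g=f-f^*$, where $f^*$ is the minimum of a convex function $f$ over the solution set.
\end{example}

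\begin{example}[Inexact operators]
For $\delta>0$ there may be no point with zero gap, as $F(x)=-\delta x/4$ on $[-1,1]$ shows. A strong solution, that is, a point with $\ip{F(x^*)}{x^*-x}\le0$ for all $x\in Q$, always exists \cite{FP}, and its gap is at most $\delta$. So \eqref{promise} holds whenever some strong solution is feasible.
\end{example}

\begin{definition}
Let $0<\eps_F\le L_FD$ and $0<\eps_g\le M_gD$. A point $\widehat x\in Q$ is an \emph{$(\eps_F,\eps_g)$-solution} if $\Gap(\widehat x)\le\eps_F$ and $g(\widehat x)\le\eps_g$.
\end{definition}

Our bounds involve three quantities that do not change when $x$, $F$ or $g$ is rescaled:
\[
a=\frac{L_FD}{\eps_F},\qquad b=\frac{M_gD}{\eps_g},\qquad
\Gamma=\frac{\delta\,\min\{a,b\}}{\eps_F}.
\]
For $b\ge a$ we have $\Gamma=\delta L_FD/\eps_F^2$.

An \emph{operator call} returns $F(x)$, and a \emph{constraint call} returns $g(x)$ and $\nabla g(x)$, at a chosen point $x\in Q$. A \emph{method} is any measurable, adaptive and possibly randomized rule for choosing the calls and the output. It knows $Q$ and all numerical parameters. It \emph{solves} a task on a class of instances if it is correct with probability at least $2/3$ on each of them.

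We also need the usual estimate for the center of gravity method. Centroids and volumes are taken in the affine hull.

\begin{lemma}\label{lem:cg}
Let $U_1\subset Q$ be convex and compact, $u^*\in U_1$ and $\vartheta\in(0,1]$. For $t=1,\dots,T$, let $c_t$ be the centroid of $U_t$, let $h_t\ne0$ satisfy $\ip{h_t}{c_t-u^*}\ge\vartheta D\|h_t\|_*$, and let $U_{t+1}=\{u\in U_t:\ip{h_t}{c_t-u}\ge0\}$. Then $T\le3d\ln(1/\vartheta)$.
\end{lemma}

\begin{proof}
No point of $u^*+\vartheta(U_1-u^*)$ is ever cut off. By Gr\"unbaum's theorem \cite{Gr}, a cut through the centroid leaves at most the fraction $1-1/e$ of the volume. Hence $\vartheta^d\le(1-1/e)^T\le e^{-T/3}$.
\end{proof}

\section{Mirror descent method for variational inequalities with functional constraints}\label{sec:md}

A non-productive step brings the iterate closer to feasible points only, while the gap involves all points of $Q$. We therefore keep a second sequence $u$, which non-productive steps do not touch, and evaluate $F$ after a small shift towards $u$. The parameters are
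\[
\tau=\frac14\Big(\frac1a+\frac1b\Big),\quad K=\Big\lceil\frac{36\,\Omega}{\tau^2}\Big\rceil,\quad n=\lceil8a^2\rceil,\quad
\gamma=\frac1{L_F}\sqrt{\frac{\sigma Rn}K},\quad\gamma^g=\frac{\sigma\eps_g}{2M_g^2}.
\]
The weights are $w_i=i+1$, with sum $W=\sum_{i=1}^nw_i=n(n+3)/2$. We denote by $I$ and $J$ the sets of productive and non-productive steps, and write
\[
\Av(\xi)=\frac1{KW}\sum_{t\in I}\sum_{i=1}^nw_i\,\xi^t_i .
\]

\begin{algorithm}[H]
\caption{Switching mirror descent with a second sequence.}\label{alg:md}
\begin{algorithmic}[1]
\STATE $p^1=u=x^1$, $t=1$, $I=J=\emptyset$.
\WHILE{$|I|<K$}
\IF{$g(p^t)>\eps_g/2$}
\STATE $p^{t+1}=\Mirr(p^t,\gamma^g\nabla g(p^t))$; add $t$ to $J$.
\ELSE
\STATE $q^t_1=p^t$.
\FOR{$i=1,\dots,n$}
\STATE $u^t_i=u$, \ $x^t_i=(1-\tau)q^t_i+\tau u^t_i$, \ $h^t_i=F(x^t_i)$.
\STATE $q^t_{i+1}=\arg\min_{x\in Q}\{\gamma\ip{h^t_i}x+V(x,p^t)+\frac i2V(x,q^t_i)\}$.
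\STATE $u=\Mirr(u^t_i,\gamma w_ih^t_i/W)$.
\ENDFOR
\STATE $p^{t+1}=q^t_{n+1}$; add $t$ to $I$.
\ENDIF
\STATE $t=t+1$.
\ENDWHILE
\STATE Output $\widehat x=\dfrac{a\,\overline x+b\,\overline p}{a+b}$, where $\overline x=\Av(x)$ and $\overline p=\frac1K\sum_{t\in I}p^t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:md}
Let \eqref{promise} hold and $\Gamma\le1/40$. Then Algorithm \ref{alg:md} outputs an $(\eps_F,\eps_g)$-solution after at most
\[
5472\,\Omega\,a^2\min\{a,b\}^2\ \text{ operator calls}\quad\text{and}\quad704\,\Omega\,b^2\ \text{ constraint calls}.
\]
If $\Gap(x^*)=0$, then for every $\delta\ge0$ the same counts hold, and the output satisfies $\Gap(\widehat x)\le\eps_F+\delta$ and $g(\widehat x)\le\eps_g$.
\end{theorem}

\begin{proof}
Put $B=2R/(\gamma K)=2L_FD\sqrt{\Omega/(Kn)}$. Since $\tau\le1/2$ and $\Omega\ge1/8$, we have $K\le38\,\Omega/\tau^2$. Also $n\le9a^2$. Therefore
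\begin{equation}\label{B}
\frac{\eps_F}{40\min\{a,b\}}\le\frac{\tau\eps_F}{10}\le B\le\frac{\tau\eps_F}8 .
\end{equation}
In both cases of the theorem $\Gap(x^*)\le B$, so
\begin{equation}\label{minty}
\ip{h^t_i}{x^t_i-x^*}\ge-B\qquad\text{for all }t\in I\text{ and all }i .
\end{equation}

\emph{Non-productive steps.} For $t\in J$ we have $\ip{\nabla g(p^t)}{p^t-x^*}>\eps_g/2$, and \eqref{mirr} gives
\begin{equation}\label{nonprod}
V(x^*,p^t)-V(x^*,p^{t+1})\ge\frac{\sigma\eps_g^2}{8M_g^2}=\frac R{8\Omega b^2}.
\end{equation}
Every run of non-productive steps is thus finite, and the algorithm stops.

\emph{Productive steps.} Fix $t\in I$ and omit this index. The optimality condition in line 9 and \eqref{three} give
\begin{align*}
\gamma\ip{h_i}{q_{i+1}-x^*}+V(q_{i+1},p)&\le V(x^*,p)+\tfrac i2V(x^*,q_i)\\
&\quad-\tfrac{i+2}2V(x^*,q_{i+1})-\tfrac i2V(q_{i+1},q_i).
\end{align*}
By strong convexity, $\gamma\ip{h_i}{q_i-q_{i+1}}\le\frac i2V(q_{i+1},q_i)+\gamma^2L_F^2/(\sigma i)$. We add these inequalities, multiply by $w_i/W$ and sum over $i$. The terms $V(x^*,q_i)$ telescope. Using $q_1=p$, $(n+1)(n+2)/2=W+1$ and $\sum_iw_i/i\le2n\le4W/n$, we obtain
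\begin{multline*}
\sum_{i=1}^n\frac{w_i}W\Big(\gamma\ip{h_i}{q_i-x^*}+V(q_{i+1},p^t)\Big)\\
\le\Big(1+\frac1W\Big)\big(V(x^*,p^t)-V(x^*,p^{t+1})\big)+\frac{4R}K .
\end{multline*}
Let $A=\Av(\ip h{q-x^*})$, and let $S$ be the weighted average of the numbers $V(q^t_{i+1},p^t)$. We sum over $t\in I$ and add \eqref{nonprod}, multiplied by $1+1/W\in[1,3/2]$, for all $t\in J$. This gives
\begin{equation}\label{energy}
\frac{2R}BA+KS+\frac{R\,|J|}{8\Omega b^2}\le6R .
\end{equation}
In particular, $A\le3B$.

\emph{The second sequence.} We have $\sum_iw_i^2/W^2\le(n+1)/W\le2/n$. Summing \eqref{mirr} along the sequence $u$ gives
\begin{equation}\label{regret}
\Av(\ip h{u-v})\le\frac R{\gamma K}+\frac{\gamma L_F^2}{\sigma n}=B,\qquad\forall v\in Q .
\end{equation}
By \eqref{minty} and \eqref{regret}, $-B\le\Av(\ip h{x-x^*})\le(1-\tau)A+\tau B$, so $A\ge-3B$. Now \eqref{energy} yields $KS\le12R$ and $|J|\le96\,\Omega b^2$. The method makes $Kn$ operator calls and $K+|J|$ constraint calls, and $1/\tau\le4\min\{a,b\}$. This proves both counts.

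\emph{The two averages are close.} Since $q^t_1=p^t$ and $w_{i+1}\le\frac32w_i$,
\[
\Av(\|q-p\|^2)\le\frac{3S}\sigma\le\frac{36R}{\sigma K}\le\tau^2D^2 .
\]
As $x-p=(q-p)+\tau(u-q)$, it follows that $\|\overline x-\overline p\|\le2\tau D$. Hence
\begin{equation}\label{close}
\|\widehat x-\overline x\|\le\frac D{2a}=\frac{\eps_F}{2L_F},\qquad\|\widehat x-\overline p\|\le\frac D{2b}=\frac{\eps_g}{2M_g}.
\end{equation}
By convexity $g(\overline p)\le\eps_g/2$, so $g(\widehat x)\le\eps_g$.

\emph{The gap.} From \eqref{minty} we get $\tau\ip h{q-u}=\ip h{q-x}\le\ip h{q-x^*}+B$. Thus $\Av(\ip h{q-u})\le4B/\tau$. For $v\in Q$ we have $x-v=(u-v)+(1-\tau)(q-u)$. Therefore $\delta$-monotonicity, \eqref{regret} and \eqref{B} give
\[
\ip{F(v)}{\overline x-v}\le\delta+\Av(\ip h{x-v})\le\delta+B+\frac{4(1-\tau)B}\tau\le\frac{\eps_F}2+\delta-3B .
\]
By \eqref{close}, $\Gap(\widehat x)\le\eps_F+\delta-3B$. If $\Gamma\le1/40$, then $\delta\le B$ by \eqref{B}, and so $\Gap(\widehat x)\le\eps_F$.
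\end{proof}

\begin{remark}
The second statement is a guarantee of the form sought in \cite{source}, with no condition on $|J|$. For $a=b$, the number of operator calls has the same order as in \cite{KY}, while the number of calls to $g$ drops from $a^4$ to $a^2$. Moreover, the number of operator calls stays bounded as $\eps_g\to0$.
\end{remark}

\section{Cutting plane method beyond the threshold}\label{sec:cut}

We now allow $\delta$ to be as large as $\eps_F/64$. Our assumptions remain true when $\delta$ is increased, so in this section we assume
\begin{equation}\label{range}
\frac{\eps_F^2}{128L_FD}\le\delta\le\frac{\eps_F}{64}.
\end{equation}
Put
\[
\Gamma_0=\frac{128\,\delta L_FD}{\eps_F^2}\ge1,\qquad\zeta=\frac{L_F}{\Gamma_0},\qquad\tau=\frac{8\delta}{\eps_F}\le\frac18,\qquad T=\lfloor3d\ln(2a)\rfloor+1 .
\]
Let $\mathcal N$ be a $\zeta$-net of the ball $\{v:\|v\|_*\le L_F\}$. The volume argument gives one with $|\mathcal N|\le(3\Gamma_0)^d$, and for $\Gamma_0=1$ we take $\mathcal N=\{0\}$. The following test guesses, to within $\zeta$, the value of $F$ at a point that witnesses a large gap.

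\begin{algorithm}[H]
\caption{Test of the gap at a point $p\in Q$.}\label{alg:test}
\begin{algorithmic}[1]
\FOR{$v\in\mathcal N$}
\STATE $U_1=\{u\in Q:\ip v{p-u}\le\eps_F+\zeta D\}$.
\FOR{$t=1,\dots,T$}
\STATE Let $c_t$ be the centroid of $U_t$, \ $x_t=p+\tau(c_t-p)$, \ $h_t=F(x_t)$.
\STATE If $\ip{h_t}{p-x_t}>2\delta$, \emph{reject} $p$ and return $h_t$.
\STATE $U_{t+1}=\{u\in U_t:\ip{h_t}{c_t-u}\ge0\}$.
\ENDFOR
\ENDFOR
\STATE \emph{Accept} $p$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cut}
Let \eqref{range} hold. Algorithm \ref{alg:test} makes at most $T|\mathcal N|$ operator calls. It accepts $p$ if $\Gap(p)\le2\delta$, and rejects $p$ if $\Gap(p)>\eps_F$. If \eqref{promise} also holds, an $(\eps_F,\eps_g)$-solution can be found with $O\big(|\mathcal N|\,d^2\ln^2(2ab)\big)$ calls.
\end{theorem}

\begin{proof}
A rejection shows that $\Gap(p)>2\delta$. Now let $\Gap(p)>\eps_F$. The continuous function $u\mapsto\ip{F(u)}{p-u}$ vanishes at $p$, so it equals $\eps_F$ at some $u^*\in Q$. Put $v^*=F(u^*)$ and consider $v\in\mathcal N$ with $\|v-v^*\|_*\le\zeta$. For this $v$ we have $u^*\in U_1$, and $\ip{v^*}{p-c_t}\le\eps_F+2\zeta D$ for all $t$. Since $2\tau\zeta D=\eps_F/8$,
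\[
\ip{h_t}{x_t-u^*}\ge\ip{v^*}{x_t-u^*}-\delta=\eps_F-\tau\ip{v^*}{p-c_t}-\delta\ge\tfrac34\eps_F-\delta .
\]
If there is no rejection at step $t$, then
\[
\ip{h_t}{c_t-x_t}=-\frac{1-\tau}\tau\ip{h_t}{p-x_t}\ge-\tfrac14\eps_F+2\delta .
\]
Adding, we get $\ip{h_t}{c_t-u^*}\ge\eps_F/2\ge D\|h_t\|_*/(2a)$. By Lemma \ref{lem:cg}, this cannot hold for all $t\le T$. So $p$ is rejected.

For the last claim, run the center of gravity method on $Q$. At the current centroid $p$, cut with $\nabla g(p)$ if $g(p)>\eps_g$. Otherwise apply the test. If it accepts, $p$ is an $(\eps_F,\eps_g)$-solution. If it returns $h=F(x)$, cut with $h$. These cuts satisfy $\ip{\nabla g(p)}{p-x^*}>\eps_g$ and
\[
\ip h{p-x^*}=\ip h{p-x}+\ip h{x-x^*}>2\delta-\delta=\delta .
\]
By Lemma \ref{lem:cg} and \eqref{range}, there are at most $3d\ln\max\{b,128a^2\}$ of them.
\end{proof}

\begin{remark}
For $\delta\le\eps_F^2/(128L_FD)$ the net has one element, and $O(d^2\ln^2(2ab))$ calls suffice. The next section shows that an exponential factor is unavoidable for larger $\delta$.
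\end{remark}

\section{Lower complexity bounds}\label{sec:lower}

Let $Y$ be a convex compact set in any finite-dimensional normed space, possibly a single point. Let $\mathbb B^k$, $k\ge2$, be the unit ball of the Euclidean norm $|\cdot|$ on $\mathbb R^k$. We take
\begin{equation}\label{domain}
Q=[-1,1]\times Y\times\mathbb B^k,\qquad\|(s,y,z)\|^2=s^2+\|y\|^2+|z|^2,\qquad g(s,y,z)=s,
\end{equation}
with $L_F=2$ and $M_g=1$. The constraint is known to the method.

Put $\overline\eps=\max\{\eps_F,\eps_g\}$, and let $\kappa$ satisfy $1280\,\overline\eps\le\kappa\le1/4$. Define
\begin{gather*}
\mu=4\overline\eps,\qquad\beta=\frac{\eps_F}{\overline\eps}\le1,\qquad\rho=\frac{20\mu}\kappa\le\frac1{16},\qquad\alpha=8\beta\mu,\\
\eta=\alpha\rho=\frac{2560\,\eps_F\overline\eps}\kappa,\qquad\nu=\frac\eta2 .
\end{gather*}
Let $H(t)=\sqrt{\mu^2+\max\{t,0\}^2}-\mu$. For $x=(s,y,z)$, put
\[
\omega(x)=H\big(\sqrt{\mu^2+|z|^2}-s-2\mu\big).
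\]
This function is convex and continuously differentiable, and
\begin{equation}\label{wall}
\omega(x)\ge\max\{0,\,|z|-s-3\mu\},\qquad\omega(x)=0\ \text{ if }\ |z|\le s+\mu .
\end{equation}

An instance is specified by a unit vector $\theta\in\mathbb R^k$ and a convex, continuously differentiable function $\varphi$ on $Y$ with $\|\nabla\varphi\|_*\le1$ and $\min_Y\varphi=\varphi(y^*)\le0$. Set
\[
P(x)=\alpha(\rho-s)+\beta\omega(x)+\varphi(y),\qquad\ell(x)=\beta\big(\mu-s+\ip\theta z\big).
\]
On the triangle $\Lambda=\{\lambda\in\mathbb R^2_+:\lambda_1+\lambda_2\le1\}$, consider the payoffs
\[
\pi_1(x,\lambda)=P(x)-\nu\lambda_1+\tfrac\alpha2\lambda_2,\qquad\pi_2(x,\lambda)=\ell(x)-\nu\lambda_2-\tfrac\alpha2\lambda_1 .
\]
Let $\lambda(x)\in\Lambda$ be a solution of
\begin{equation}\label{game}
\ip{\pi(x,\lambda(x))}{\lambda'-\lambda(x)}\le0,\qquad\forall\lambda'\in\Lambda .
\end{equation}
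It exists because $\Lambda$ is convex and compact and $\pi$ is continuous, and we show below that it is unique. We define
\[
F_\theta(x)=\lambda_1(x)\nabla P(x)+\lambda_2(x)\nabla\ell,\qquad F^\circ(x)=\lambda^\circ(x)\nabla P(x),
\]
where $\lambda^\circ(x)$ is the projection of $P(x)/\nu$ onto $[0,1]$.

The operator $F^\circ$ does not depend on $\theta$. It is the gradient of a convex smoothing of $\max\{0,P\}$. Without the two terms containing $\alpha/2$, the operator $F_\theta$ would be the gradient of a smoothing of $\max\{0,P,\ell\}$. These terms give $P$ an advantage against $\ell$ but none against $0$, and this lets $P$ hide $\ell$. We call $x$ \emph{regular} if
\[
\varphi(y)\ge0\qquad\text{and}\qquad|\ip\theta z|\le(1-\kappa)|z| .
\]

\begin{lemma}\label{lem:op}
The operator $F_\theta$ has the following properties.
\begin{enumerate}
\item[(a)] It is continuous and monotone, and $\|F_\theta\|_*\le2$.
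\item[(b)] The point $x^*=(0,y^*,-\mu\theta)$ satisfies $g(x^*)=0$ and
$\Gap(x^*)\le\max\{0,\eta+\min_Y\varphi\}$.
\item[(c)] There is $u\in Q$ with first coordinate $1$ such that $\ip{F_\theta(u)}{x-u}\ge2\eps_F$ whenever $g(x)\le\eps_g$ and $\ip\theta z\ge0$.
\item[(d)] $F_\theta(x)=F^\circ(x)$ at every regular point $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\Psi=(P,\ell)$. Let $\lambda$ and $\lambda'$ solve \eqref{game} at $x$ and $x'$. When the two inequalities are added, the skew-symmetric terms cancel, and we get
\begin{equation}\label{coco}
\ip{\Psi(x)-\Psi(x')}{\lambda-\lambda'}\ge\nu|\lambda-\lambda'|^2 .
\end{equation}
So $\lambda(x)$ is unique and continuous in $x$. Since $P$ and $\ell$ are convex and $\lambda(x)\ge0$,
\begin{equation}\label{conv}
\ip{F_\theta(x)}{x'-x}\le\ip{\lambda(x)}{\Psi(x')-\Psi(x)} .
\end{equation}
Adding the same inequality with $x$ and $x'$ exchanged, and using \eqref{coco}, we obtain monotonicity. Finally, $\alpha\le1/160$, so $\|\nabla P\|_*^2\le(1+\alpha)^2+2\le4$, and $\|\nabla\ell\|_*^2\le2$.

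(b) Taking $\lambda'=0$ in \eqref{game} gives $\ip{\lambda(x)}{\Psi(x)}\ge0$. Hence \eqref{conv} implies $\Gap(x')\le\max\{0,P(x'),\ell(x')\}$ for all $x'\in Q$. It remains to note that $\ell(x^*)=0$ and, by \eqref{wall}, $P(x^*)=\eta+\varphi(y^*)$.

(c) Let $u=(1,y^*,(1-\mu+4\mu\rho)\theta)\in Q$. Then $\ell(u)=4\beta\mu\rho=\nu$. Also $\omega(u)=0$, so $P(u)\le\alpha(\rho-1)\le-\alpha/2$. At $\lambda=(0,1)$ we thus have $\pi_1\le0$ and $\pi_2=0$, and \eqref{game} holds. Therefore $F_\theta(u)=\nabla\ell$. If $s\le\eps_g\le\mu/4$ and $\ip\theta z\ge0$, then
\[
\ip{F_\theta(u)}{x-u}=\ell(x)-\nu\ge\beta\mu\big(\tfrac34-4\rho\big)\ge\tfrac12\beta\mu=2\eps_F .
\]

(d) We check that $\lambda=(\lambda^\circ(x),0)$ solves \eqref{game}. By the definition of $\lambda^\circ$, we have $\pi_1\cdot(\lambda_1'-\lambda^\circ)\le0$ for all $\lambda_1'\in[0,1]$. If $\ell(x)\le0$, then also $\pi_2\le0$, and we are done.

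Let $\ell(x)>0$. We claim that
\begin{equation}\label{mask}
P(x)-\nu\ge\max\{0,\ \ell(x)-\alpha/2\}.
\end{equation}
Regularity gives $\ell(x)\le\beta(\mu-s+|z|-\kappa|z|)$. Together with \eqref{wall}, this yields
\[
\beta\omega(x)\ge\ell(x)+\beta\kappa|z|-\alpha/2 .
\]
If $s\le\rho/2$, then $P(x)-\nu\ge\beta\omega(x)$, and \eqref{mask} follows. Let $s>\rho/2$. From $\ell(x)>0$ we get $|z|>s-\mu$, so
\[
P(x)-\nu\ge\beta\omega(x)-\alpha s\ge\ell(x)+\beta\big((\kappa-8\mu)s-5\mu\big).
\]
Since $\kappa\ge16\mu$, we have $(\kappa-8\mu)s\ge\kappa\rho/4=5\mu$. Hence $P(x)-\nu\ge\ell(x)$, and \eqref{mask} holds again.

By \eqref{mask}, $\lambda^\circ(x)=1$ and $\pi_1\ge\max\{0,\pi_2\}$. Thus, for all $\lambda'\in\Lambda$,
\[
\pi_1\cdot(\lambda_1'-1)+\pi_2\lambda_2'\le\pi_1\cdot(\lambda_1'+\lambda_2'-1)\le0 .\qedhere
\]
\end{proof}

A \emph{first-order rule} for $\varphi$ is a deterministic rule that chooses points $y^1,\dots,y^N\in Y$ one after another, and learns $\varphi(y^t)$ and $\nabla\varphi(y^t)$ after each choice.

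\begin{lemma}\label{lem:couple}
Let $\varphi$ be random, and suppose that every first-order rule finds a point with $\varphi(y^t)<0$, $t\le N$, with probability at most $p_0$. Let $\theta$ be uniform on the sphere and independent of $\varphi$. Consider a method with at most $N$ operator calls, and put
\[
p_1=p_0+N(2\kappa)^{(k-1)/2}.
\]
Then its runs on $F_\theta$ and $F^\circ$ differ with probability at most $p_1$. Moreover, it outputs an $(\eps_F,\eps_g)$-solution for $F_\theta$ with probability at most $\frac12+p_1$. Both statements remain true if $F_\theta$ is modified at non-regular points other than the point $u$ of Lemma \ref{lem:op}(c).
\end{lemma}

\begin{proof}
Fix the random seed of the method and run it on $F^\circ$. The value $F^\circ(x)$ is determined by $x$, $\varphi(y)$ and $\nabla\varphi(y)$. So the $y$-components of the queries follow a first-order rule, and the whole run is independent of $\theta$.

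A spherical cap of angular radius $t_0\le\pi/2$ has normalized measure at most $\frac12\sin^{k-1}t_0$. To see this, substitute $\sin t=\sin t_0\sin t'$ in $\int_0^{t_0}\sin^{k-2}t\,dt$. For $\cos t_0=1-\kappa$ we have $\sin^2t_0\le2\kappa$. Hence a fixed $z$ violates $|\ip\theta z|\le(1-\kappa)|z|$ with probability at most $(2\kappa)^{(k-1)/2}$.

It follows that all queries are regular with probability at least $1-p_1$. On this event the two runs coincide, by Lemma \ref{lem:op}(d) and induction. By symmetry, the output $(\widehat s,\widehat y,\widehat z)$ of the run on $F^\circ$ satisfies $\ip\theta{\widehat z}\ge0$ with probability at least $1/2$. By Lemma \ref{lem:op}(c), such a point is not an $(\eps_F,\eps_g)$-solution for $F_\theta$. It remains to average over the seed.
\end{proof}

We first apply the construction with $\varphi\equiv0$.

\begin{theorem}\label{thm:exp}
Let $d\ge3$, $Q=[-1,1]\times\mathbb B^{d-1}$, $g(s,z)=s$ and $L_F=2$. Suppose that $20480\,\eps_F\overline\eps\le\delta\le\eps_F$. Then each of the following tasks requires at least
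\[
\frac16\left(\frac\delta{10240\,\eps_F\overline\eps}\right)^{(d-2)/2}
\]
operator calls:
\begin{enumerate}
\item[(i)] finding an $(\eps_F,\eps_g)$-solution for monotone operators that satisfy \eqref{promise};
\item[(ii)] finding an $(\eps_F,\eps_g)$-solution for $\delta$-monotone operators that vanish at some feasible point;
\item[(iii)] distinguishing between $\Gap(0)\le\delta$ and $\Gap(0)\ge2\eps_F$ for monotone operators.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Y$ be a point, $\varphi\equiv0$, $k=d-1$ and $\kappa=5120\,\eps_F\overline\eps/\delta$. This $\kappa$ is admissible, $\eta=\delta/2$ and $p_0=0$. In each case it suffices to show that $p_1\ge1/6$.

(i) By Lemma \ref{lem:op}(a) and (b), every $F_\theta$ belongs to the class. Lemma \ref{lem:couple} gives $2/3\le1/2+p_1$.

(ii) Let $\xi=\min\{\kappa\mu/4,\eta/8\}$, $\chi(x)=\min\{1,\|x-x^*\|/\xi\}$ and $\widetilde F_\theta=\chi F_\theta$. This operator is continuous and vanishes at $x^*$. It differs from $F_\theta$ only on the ball $\|x-x^*\|<\xi$, which does not contain $u$. No point of this ball is regular, because there
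\[
|\ip\theta z|\ge\mu-\xi>(1-\kappa)(\mu+\xi)\ge(1-\kappa)|z| .
\]
So Lemma \ref{lem:couple} applies, and it remains to check $\delta$-monotonicity. If $x$ and $x'$ are both in the ball, then $\ip{\widetilde F_\theta(x)-\widetilde F_\theta(x')}{x-x'}\ge-8\xi\ge-\delta$. If only $x$ is in the ball, this quantity equals
\[
\chi(x)\ip{F_\theta(x)-F_\theta(x')}{x-x'}-(1-\chi(x))\ip{F_\theta(x')}{x-x'} .
\]
By Lemma \ref{lem:op}(a) and (b), it is at least $-(\eta+2\xi)\ge-\delta$.

(iii) By Lemma \ref{lem:op}(c), $\Gap(0)\ge2\eps_F$ for every $F_\theta$. The operator $F^\circ$ is monotone, and since $\lambda^\circ P\ge0$,
\[
\ip{F^\circ(x)}{0-x}\le\lambda^\circ(x)\big(P(0)-P(x)\big)\le P(0)=\eta .
\]
So $\Gap(0)\le\delta$ for $F^\circ$. The two runs of a correct method must therefore differ with probability at least $1/3$.
\end{proof}

For $\delta=0$, the same operator turns any lower bound for convex minimization at accuracy of order $\eps_F\overline\eps$ into a lower bound for our problem.

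\begin{definition}
A finitely supported distribution of functions $\varphi$ as above is \emph{$(N,\eta)$-hard} if $\min_Y\varphi\le-\eta$ always holds, and every first-order rule finds a point with $\varphi(y^t)<0$, $t\le N$, with probability at most $1/12$.
\end{definition}

\begin{theorem}\label{thm:poly}
Let $\overline\eps\le1/5120$, and suppose that there is an $(N,\,10240\,\eps_F\overline\eps)$-hard distribution on $Y$. Let $k=\lceil2\log_2(12N)\rceil+2$. Then no method with $N$ operator calls finds an $(\eps_F,\eps_g)$-solution in the setting \eqref{domain} for all monotone operators that satisfy \eqref{promise} with $\delta=0$.
\end{theorem}

\begin{proof}
Take $\kappa=1/4$, so that $\eta=10240\,\eps_F\overline\eps$. By Lemma \ref{lem:op}(b), $\Gap(x^*)=0$ for every instance. By Lemma \ref{lem:couple}, the average probability of success is at most $\frac12+\frac1{12}+N2^{-(k-1)/2}<\frac23$.
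\end{proof}

The following hard distribution is standard. We include the proof because we need differentiable functions.

\begin{lemma}\label{lem:hard}
For every $N\ge1$, there is an $(N,\frac1{2\sqrt N})$-hard distribution on a Euclidean unit ball of dimension $O(N^4\ln(2N))$.
\end{lemma}

\begin{proof}
Let $\xi=N^{-3/2}/2$ and $m=\lceil128N^3\ln(24N^2)\rceil$, and let $Y$ be the unit ball of $(\mathbb R^m)^N$. Let $e_1,\dots,e_N$ be independent, where $e_i$ is supported on block $i$ and has independent uniform entries $\pm m^{-1/2}$ there. Put $f_i(y)=\ip{e_i}y+(N+1-i)\xi$ and
\[
\varphi_t(y)=\max\Big\{\sum_{i\le t}\big(w_if_i(y)-\tfrac\xi4w_i^2\big):\ w\ge0,\ \sum_{i\le t}w_i=1\Big\},\qquad\varphi=\varphi_N .
\]
The maximizer is unique, so $\varphi$ is convex and continuously differentiable, with gradient $\sum_iw_ie_i$ of norm at most $1$. At $y=-N^{-1/2}\sum_ie_i$ we have $\varphi(y)\le-N^{-1/2}+N\xi=-1/(2\sqrt N)$.

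Suppose that $|\ip{e_i}y|\le\xi/4$ for all $i\ge t$. Then $\varphi(y)\ge f_t(y)-\xi/4>0$. Also $f_t(y)-f_i(y)\ge\xi/2$ for $i>t$. If $w_i>0$ at the maximizer, the optimality conditions give $f_t(y)-f_i(y)\le\frac\xi2(w_t-w_i)<\xi/2$. Hence $w_i=0$ for $i>t$, and $\varphi$ and $\varphi_t$ have the same value and gradient at $y$.

Now answer the $t$-th query of a first-order rule using $\varphi_t$. Then $y^t$ is independent of $e_t,\dots,e_N$. By Hoeffding's inequality, $|\ip{e_i}{y^t}|\le\xi/4$ for all $t\le i\le N$, except with probability at most $2N^2e^{-m\xi^2/32}\le1/12$. Outside this event, the run coincides with the run on $\varphi$, and all observed values are positive.
\end{proof}

We can now combine the upper and lower bounds.

\begin{corollary}\label{cor:main}
There are absolute constants $c,C>0$ such that the following holds for the Euclidean norm and $a,b\ge C$, in the worst case over $Q$, $F$ and $g$ satisfying \eqref{promise}.
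\begin{enumerate}
\item[(i)] Let $\Gamma\le1/40$, and let the dimension be unrestricted. Then finding an $(\eps_F,\eps_g)$-solution takes
\[
\Theta\big(a^2\min\{a,b\}^2\big)\ \text{ operator calls}\quad\text{and}\quad\Theta(b^2)\ \text{ constraint calls}.
\]
Each lower bound holds even if calls of the other kind are free, and Algorithm \ref{alg:md} attains both.
\item[(ii)] Let $\Gamma\ge C$, $\delta\le\eps_F/64$ and $d\ge3$. Then at least $(c\Gamma)^{(d-2)/2}$ operator calls are necessary. If $b\ge a$, then $(C\Gamma)^d\ln^2(ab)$ calls are sufficient.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds are Theorems \ref{thm:md} and \ref{thm:cut}, since $\Gamma_0=128\,\Gamma$ for $b\ge a$. For the lower bounds we may rescale to the sets used above. There $D\in[2\sqrt2,2\sqrt3]$, $a=2D/\eps_F$ and $D/\overline\eps\le\min\{a,b\}\le2D/\overline\eps$. So Theorem \ref{thm:exp} gives the bound in (ii). Theorem \ref{thm:poly} and Lemma \ref{lem:hard} exclude every $N\le(20480\,\eps_F\overline\eps)^{-2}$, which is the bound on operator calls in (i).

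For the constraint calls, take $Q=Y$ and $\varphi$ from Lemma \ref{lem:hard}, $F\equiv0$ and $g=\varphi+1/(2\sqrt N)$. Counting the output as a last query, we see that $N-1$ calls do not suffice when $\eps_g<1/(2\sqrt N)$.
\end{proof}

\begin{remark}
Suppose that a method returns a point with $\Gap(\widehat x)\le\eps$ and $f(\widehat x)\le f^*+\eps$, in the notation of Example \ref{ex:select}. Applied to $f=g$, it solves our problem, because then $f^*\le0$. So minimizing even a linear function over the solution set of a bounded monotone VI requires $\Omega(\eps^{-4})$ operator calls.
\end{remark}

\section{Mirror descent method for saddle point problems with functional constraints}\label{sec:saddle}

Let $Q=Q_1\times Q_2$ with $\|x\|^2=\|x_1\|^2+\|x_2\|^2$. Let $F=(F_1,F_2)=(\nabla_1f,-\nabla_2f)$, where $f$ is continuously differentiable and convex--concave. The constraint may couple the two blocks, and the oracles are the same as before. Put
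\[
\Phi(p,u)=f(p_1,u_2)-f(u_1,p_2),\qquad\DGap(p)=\max_{u\in Q}\Phi(p,u).
\]
The function $\Phi$ is convex in $p$ and concave in $u$, and $\Phi(p,p)=0$. Convexity also gives $\ip{F(u)}{p-u}\le\Phi(p,u)$, so $\Gap\le\DGap$. The method below uses $K=\lceil64\,\Omega a^2\rceil$, $\gamma=\sqrt{\sigma R/K}/L_F$, and the step size $\gamma^g$ of Sect.~\ref{sec:md}.

\begin{algorithm}[H]
\caption{Switching mirror descent for saddle point problems.}\label{alg:sp}
\begin{algorithmic}[1]
\STATE $p=u=x^1$.
\WHILE{fewer than $K$ points have been recorded}
\IF{$g(p)>\eps_g/2$}
\STATE $p=\Mirr(p,\gamma^g\nabla g(p))$.
\ELSE
\STATE Record $p$, and call $F$ at $(p_1,u_2)$ and at $(u_1,p_2)$.
\STATE $h=(F_1(p_1,u_2),F_2(u_1,p_2))$, \ $h'=(F_1(u_1,p_2),F_2(p_1,u_2))$.
\STATE $p=\Mirr(p,\gamma h)$, \ $u=\Mirr(u,\gamma h')$.
\ENDIF
\ENDWHILE
\STATE Output the mean $\overline p$ of the recorded points.
\end{algorithmic}
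\end{algorithm}

\begin{theorem}\label{thm:sp}
Let \eqref{promise} hold with $\delta\le L_FD$ and $4\delta\ln(eL_FD/\delta)\le\eps_F$, where the left side is $0$ for $\delta=0$. Then Algorithm \ref{alg:sp} outputs a point with $\DGap(\overline p)\le\eps_F$ and $g(\overline p)\le\eps_g$. It makes at most $144\,\Omega a^2$ operator calls and $72\,\Omega(a^2+b^2)$ constraint calls.
\end{theorem}

\begin{proof}
For $u\in Q$ and $t\in[0,1]$, let $x(t)=(x_1^*,\,x_2^*+t(u_2-x_2^*))$. Then
\[
t\,\frac d{dt}f(x(t))=\ip{F(x(t))}{x^*-x(t)}\le\delta .
\]
Integrating the bound $\min\{L_FD,\delta/t\}$ gives $f(x_1^*,u_2)-f(x^*)\le\delta\ln(eL_FD/\delta)$. The same bound holds for $f(x^*)-f(u_1,x_2^*)$. Hence $\DGap(x^*)\le\eps_F/2$.

At a productive step, $h=\nabla_p\Phi(p,u)$ and $h'=-\nabla_u\Phi(p,u)$, and both have dual norm at most $\sqrt2L_F$. So for every $v\in Q$,
\[
\Phi(p,v)-\frac{\eps_F}2\le\Phi(p,v)-\Phi(x^*,u)\le\ip h{p-x^*}+\ip{h'}{u-v} .
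\]
Non-productive steps satisfy \eqref{nonprod}, so the algorithm stops. We sum \eqref{mirr} for both sequences over the productive steps, add \eqref{nonprod} over the set $J$ of non-productive steps, and use convexity in $p$. This gives
\[
\gamma K\Big(\Phi(\overline p,v)-\frac{\eps_F}2\Big)+\frac{R\,|J|}{8\Omega b^2}\le2R+\frac{2K\gamma^2L_F^2}\sigma=4R .
\]
Since $64\,\Omega a^2\le K\le72\,\Omega a^2$, we have $8R/\eps_F\le\gamma K\le9R/\eps_F$. Maximizing over $v$ yields $\DGap(\overline p)\le\eps_F$, and taking $v=\overline p$ yields $|J|\le68\,\Omega b^2$. The method makes $2K$ operator calls and $K+|J|$ constraint calls. Finally, $g(\overline p)\le\eps_g/2$ by convexity.
\end{proof}

\begin{remark}
Let $a=b$. For $\delta=0$, saddle point operators need $O(a^2)$ calls, while monotone operators need order $a^4$. For $\delta=L_FD\,a^{-3/2}$ and large $a$, saddle point operators still need only $O(a^2)$ calls. By Theorem \ref{thm:exp}(i), exactly monotone operators then need at least $(ca)^{(d-2)/4}$.
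\end{remark}

\section{Conclusion}\label{sec:concl}

We studied variational inequalities with a bounded $\delta$-monotone operator and a functional constraint, with the gap measured over the whole set. The difficulty of this problem is governed by the parameter $\Gamma$, which equals $\delta/\eps^2$ in normalized units. For small $\Gamma$, a switching mirror descent method with weighted outputs is optimal in both operator and constraint calls, and the optimal rate is $N^{-1/4}$. For large $\Gamma$, both the problem and the estimation of the gap function cost $\Gamma^{\Theta(d)}$ calls, up to logarithmic factors. Saddle point problems keep the rate $N^{-1/2}$ down to an accuracy of order $\delta\log(1/\delta)$.

We have not optimized the absolute constants, so the threshold is located only up to a constant factor. For large $\Gamma$, two questions remain open: the exact exponent between $(d-2)/2$ and $d$, and a matching upper bound when $b$ is much smaller than $a$.

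\end{document}
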